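# A short proof for three families of facets of the stable set polytope with weights on vertex-subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campêlo, Campos, Corrêa, Delle Donne, Marenco and Mydlarz gave sufficient conditions for the α-inequalities, the outer-set inequalities and the cell inequalities to induce facets of the polytope of the maximum stable set problem with weights on vertex-subsets. We prove their three theorems by one short argument. When the slacks of the linking constraints are used as coordinates, the three families take the same form, and the points needed for facetness form a block triangular matrix. The hypotheses are the original ones, except that the cell inequalities need a disjointness assumption that was left unstated. We show that, under the other hypotheses, a cell inequality is not valid without it.

*Keywords:* Maximum stable set, Integer programming, Facets

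## 1. Introduction

This work concerns the *maximum stable set problem with weights on vertex-subsets* (STABws). An instance consists of a graph $G=(V,E)$ and a family $\mathcal S$ of nonempty subsets of $V$, called *structures*, each with a nonnegative weight. A stable set collects the weight of every structure that it meets, and the goal is to collect as much as possible. STABws is the pricing problem of the column generation method for vertex coloring [6] once certain cuts have been added [5].

Campêlo et al. [2] studied a polytope $P(G,\mathcal S)$ associated with STABws. We take their main result to be the facetness of their three families of inequalities [2, Theorems 3–5], and we know of no proofs other than theirs. Each family has its own validity proof there. Facetness is then shown by determining the coefficients of an arbitrary equation of the face, which takes fourteen claims in total and a lifting lemma.

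Here a change of coordinates turns the three families into a single inequality, whose validity is proved once. The structure variables are also handled once, by a triangular matrix. What remains for each family is to check that certain stable sets span $\mathbb R^V$, and two one-line identities suffice for this. The proof is self-contained.

Several ingredients come from earlier work. The auxiliary graph in which the structures become cliques appears in [2, Section 4]. There it yields facets of a proper face of $P(G,\mathcal S)$ [2, Proposition 8], and it is not applied to the three families. The feasible solutions that we use also occur in the proofs of [2]. Lifting from a face by adding a multiple of a slack is a variant of Padberg's lifting [7], used for stable sets by Xavier and Campêlo [8]; see also [4, Lemma 3]. Lemma 2(ii) below is the exchange argument behind Chvátal's theorem on critical edges and rank facets [3]. Our contribution is the common form of the three families and the resulting proof.

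One statement of [2] needs a correction. The cell inequality is defined from some structures and a vertex set $W$, and the text of [2] does not forbid two of these structures to share a vertex of $W$. We show that, under the hypotheses of [2, Theorem 5], the inequality is invalid whenever this happens, and we prove the theorem in every other case.

Section 2 recalls the formulation and introduces the new coordinates. Section 3 contains the general argument, and Section 4 applies it to the three families. Section 5 collects some final remarks.

## 2. Integer programming formulation

Graphs are finite, simple and nonempty. For $A\subseteq V$, let $x^A$ be its characteristic vector and let $\alpha(A)$ be the stability number of $G[A]$. We write $x^v=x^{\{v\}}$, and $a(A)=\sum_{v\in A}a_v$ for $a\in\mathbb R^V$. The neighborhood of $v$ is $N(v)$. Adjacency and stability refer to $G$ unless another graph is named.

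**Definition 1.** A *feasible solution* is a binary vector $(x,y)\in\mathbb R^V\times\mathbb R^{\mathcal S}$ such that $x$ is the characteristic vector of a stable set and $y_S\le x(S)$ for all $S\in\mathcal S$. The polytope $P(G,\mathcal S)$ is the convex hull of the feasible solutions.

Fix a subfamily $\mathcal S'\subseteq\mathcal S$, and put

$$
z_S=\begin{cases}x(S)-y_S&\text{if } S\in\mathcal S',\\ y_S&\text{if } S\in\mathcal S\setminus\mathcal S'.\end{cases}
$$

The map $(x,y)\mapsto(x,z)$ is linear and invertible, and $z\ge0$ at every feasible solution.

Let $H$ be the graph obtained from $G$ by making each member of $\mathcal S'$ a clique. Its stable sets are the stable sets of $G$ that meet each member of $\mathcal S'$ at most once. For a stable set $I$ of $G$, let $p(I)$ be the feasible solution with $x=x^I$ in which $y_S=1$ exactly for the members of $\mathcal S'$ that meet $I$. If $I$ is stable in $H$, then $z=0$ at $p(I)$.

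## 3. Relations to the stable set polytope

Take a set $W\subseteq V$, a vector $c\in\mathbb R^V$ that is positive on $W$ and zero elsewhere, and a number $r>0$. Throughout this section we assume the following.

- **(A1)** Each $v\in W$ lies in at most one member of $\mathcal S'$, and $c_v=1$ if it lies in one.
- **(A2)** Every stable set $I$ of $H[W]$ has $c(I)\le r$.

Thus $cx\le r$ is valid for the stable set polytope of $H$. The three families will be special cases of

$$
cx-\sum_{S\in\mathcal S'}z_S\le r. \tag{1}
$$

A *tight set* is a stable set $I$ of $H$ with $c(I)=r$. Two distinct vertices $u,v$ are *exchangeable* if $J\cup\{u\}$ and $J\cup\{v\}$ are tight for some $J\subseteq V\setminus\{u,v\}$. Let $L$ be the linear span of the characteristic vectors of the tight sets, and call a vertex $v$ *spanned* if $x^v\in L$.

**Lemma 1.** *Under (A1) and (A2), inequality (1) is valid for $P(G,\mathcal S)$. It induces a facet if every vertex is spanned and, for every $S\in\mathcal S'$, the set $S\cap W$ contains two nonadjacent exchangeable vertices.*

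**Proof.** Let $(x^I,y)$ be a feasible solution. For each $S\in\mathcal S'$ that meets $I\cap W$, delete from $I\cap W$ all but one of its vertices in $S$. This deletes at most $|I\cap S|-1\le z_S$ vertices, each with coefficient $1$. What remains is stable in $H[W]$, so (A2) gives (1).

For facetness, let $e_S$ be the unit vector of $\mathbb R^{\mathcal S}$ indexed by $S$. In the coordinates $(x,z)$, the face induced by (1) contains the following points, where $*$ denotes an irrelevant vector.

- For each tight set $I$, the point $p(I)=(x^I,0)$.
- For each $S\in\mathcal S\setminus\mathcal S'$, a point $(*,e_S)$. Some tight set $I$ meets $S$, because the vertices of $S$ are spanned. Take $p(I)$ and raise $y_S$ to $1$.
- For each $S\in\mathcal S'$, a point $(*,e_S)$. Take $p(J\cup\{u,v\})$, where $u,v\in S\cap W$ are nonadjacent and exchangeable through $J$. This stable set meets $S$ twice. By (A1), it meets every other member of $\mathcal S'$ at most once, and $c(J\cup\{u,v\})=r+1$.

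The points of the first kind span $\mathbb R^V\times\{0\}$, so all the points together span the whole space. The face therefore contains $|V|+|\mathcal S|$ linearly independent points. It misses the origin, which is feasible, so it is a facet. □

The next lemma gives two rules for showing that a vertex is spanned.

**Lemma 2.** (i) *If $v$ lies in a tight set $I$ whose other vertices are spanned, then $v$ is spanned.*

(ii) *If $C\subseteq V$ contains a tight set $I$, and any two vertices of $C$ are joined by a chain of exchangeable pairs, then every $v\in C$ is spanned.*

**Proof.** For (i), write $x^v=x^I-\sum_{u\in I\setminus\{v\}}x^u$. For (ii), note that $x^v-x^u\in L$ when $u,v$ are exchangeable, and hence for all $u,v\in C$. Therefore $|I|\,x^v=x^I+\sum_{u\in I}(x^v-x^u)\in L$, and $I\ne\emptyset$ since $r>0$. □

## 4. General facets of $P(G,\mathcal S)$

We now treat the three families, with the definitions of [2]. Each family has its own notion of a safe pair. In all of them, $I_u$ and $I_v$ denote stable sets such that $I_u\setminus I_v=\{u\}$ and $I_v\setminus I_u=\{v\}$.

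### 4.1. The α-inequalities

Let $\mathcal S'\subseteq\mathcal S$ be a possibly empty family in which any two structures are completely adjacent to each other, and hence disjoint. Let $\mathbb S$ be their union, and let $N(\mathcal S')$ be the set of vertices outside $\mathbb S$ that are adjacent to all of $\mathbb S$. Take $U\subseteq N(\mathcal S')$. For $u\in U$, let $\alpha_u$ be the maximum size of a stable subset of $U$ containing $u$. The *α-inequality*, modeled in [2] on the external inequalities of [1], is

$$
\sum_{u\in U}\frac{x_u}{\alpha_u}+\sum_{S\in\mathcal S'}y_S\le1. \tag{2}
$$

This is (1) with $W=U\cup\mathbb S$, $r=1$, $c_u=1/\alpha_u$ on $U$, and $c=1$ on $\mathbb S$. Condition (A1) is clear. A stable set $I$ of $H[W]$ is either a single vertex of $\mathbb S$ or a subset of $U$, and in the latter case $c_u\le1/|I|$ for all $u\in I$. So (A2) holds, and (2) is valid.

The set $U$ is *α-maximal in $N(\mathcal S')$* if $U\neq\emptyset$ and $\alpha(U\cup\{v\})>\alpha(U)$ for all $v\in N(\mathcal S')\setminus U$. An edge $uv$ of $G[U]$ is *safe* if there are $I_u,I_v\subseteq U$ with $|I_u|=|I_v|=\alpha_t$ for all $t\in I_u\cup I_v$. The safe edges form a graph $G^{\rm safe}$ on $U$.

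**Theorem 1** ([2, Theorem 3]). *Inequality (2) induces a facet of $P(G,\mathcal S)$ provided that*

- (a) *$N(\mathcal S')=\emptyset$ or $U$ is α-maximal in $N(\mathcal S')$,*
- (b) *for each component $C$ of $G^{\rm safe}$ and each $u\in C$, the graph $G[C]$ has a stable set of size $\alpha_u$, and*
- (c) *no member of $\mathcal S'$ is a clique.*

**Proof.** Each vertex of $\mathbb S$ forms a tight set by itself. These vertices are thus spanned and pairwise exchangeable, and (c) supplies the pairs required by Lemma 1.

If $uv$ is safe, then $I_u$ and $I_v$ are tight, so $u,v$ are exchangeable, and also $\alpha_u=\alpha_v$. Hence $\alpha_u$ is constant on each component of $G^{\rm safe}$, and the stable set given by (b) is tight. By Lemma 2(ii), all of $U$ is spanned.

Let $v\notin W$. If $v$ has a non-neighbor $u\in\mathbb S$, then $\{u,v\}$ is tight. Otherwise $v\in N(\mathcal S')$, and by (a) it extends a maximum stable set $I$ of $G[U]$, with $I\ne\emptyset$. Since $\alpha_u=|I|$ on $I$, the set $I\cup\{v\}$ is tight. In both cases $v$ is spanned by Lemma 2(i), so Lemma 1 applies. □

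### 4.2. Outer-set inequalities

Let $S\in\mathcal S$ and $T\subseteq V\setminus S$. Let $k\ge0$ be an integer with $\alpha(T)\le k+1$ and $\alpha(T\setminus N(u))\le k$ for all $u\in S$. The *outer-set inequality* is

$$
y_S+x(T)\le k+1. \tag{3}
$$

This is (1) with $\mathcal S'=\{S\}$, $W=S\cup T$, $c=x^W$ and $r=k+1$. Condition (A1) is clear, and the two bounds on $\alpha$ are exactly (A2). So (3) is valid.

A pair $u,v\in W$ is *safe* if there are $I_u,I_v\subseteq W$ of size $k+1$, each with at least $k$ vertices in $T$. The safe pairs, adjacent or not, form a graph $G^{\rm safe}$ on $W$.

**Theorem 2** ([2, Theorem 4]). *Inequality (3) induces a facet of $P(G,\mathcal S)$ provided that*

- (a) *$\alpha(T)=k+1$,*
- (b) *$\alpha(T\setminus N(u))=k$ for all $u\in S$,*
- (c) *$S$ contains a nonadjacent safe pair,*
- (d) *each $v\notin S\cup T$ satisfies $\alpha(T\cup\{v\})=k+2$, or $\alpha((T\cup\{v\})\setminus N(u))=k+1$ for some $u\in S$, and*
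- (e) *$T$ lies in one component of $G^{\rm safe}$.*

**Proof.** The sets $I_u,I_v$ of a safe pair meet $S$ at most once, so they are tight. Thus safe pairs are exchangeable, and (c) supplies the pair required by Lemma 1.

By (a), $T$ contains a tight set, so $T$ is spanned by (e) and Lemma 2(ii). By (b), each $u\in S$ forms a tight set with $k$ vertices of $T$. By (d), each $v\notin W$ forms a tight set either with $k+1$ vertices of $T$, or with one vertex of $S$ and $k$ vertices of $T$. Lemma 2(i) shows that $S$, and then $V\setminus W$, is spanned. So Lemma 1 applies. □

### 4.3. Cell inequalities

Let $\mathcal S'=\{S_1,\dots,S_k\}\subseteq\mathcal S$ with $k\ge1$, and let $W\subseteq V$ meet every $S_i$. Put $N_i=S_i\cap W$, $C_i=S_i\setminus W$ and $W^{\rm out}=W\setminus\bigcup_iS_i$. The stable sets of $H$ are called *$\mathcal S'$-partial transversal stable sets* in [2], and $\alpha^S(A)$ denotes the stability number of $H[A]$. The *cell inequality* is

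$$
\sum_{i=1}^k y_{S_i}+x(W^{\rm out})\le\alpha^S(W)+\sum_{i=1}^k x(C_i). \tag{4}
$$

Suppose that the sets $N_i$ are pairwise disjoint; the sets $C_i$ may overlap freely. Since $y_{S_i}-x(C_i)=x(N_i)-z_{S_i}$, inequality (4) is then (1) with $c=x^W$ and $r=\alpha^S(W)$. Conditions (A1) and (A2) hold, so (4) is valid in this case.

A pair $u,v\in W$ is *safe* if $I_u$ and $I_v$ can be chosen as maximum stable sets of $H[W]$. The safe pairs that are edges of $G$ form a graph $G^{\rm safe}$ on $W$.

**Theorem 3** ([2, Theorem 5], corrected). *Assume that*

- (a) *$\alpha^S(W\cup\{v\})>\alpha^S(W)$ for all $v\notin W$,*
- (b) *each $N_i$ contains a nonadjacent safe pair, and*
- (c) *$G^{\rm safe}$ is connected.*

*If the sets $N_i$ are pairwise disjoint, then (4) induces a facet of $P(G,\mathcal S)$. Otherwise (4) is not valid.*

**Proof.** Let the $N_i$ be disjoint. The maximum stable sets of $H[W]$ are tight, so safe pairs are exchangeable, and (b) supplies the pairs required by Lemma 1. By (c) and Lemma 2(ii), $W$ is spanned. By (a), each $v\notin W$ forms a tight set with a maximum stable set of $H[W]$, so it is spanned by Lemma 2(i). Hence Lemma 1 applies.

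Now let $w$ lie in two of the $N_i$. We have $|W|\ge2$ by (b), so $w$ is an end of a safe edge by (c). Thus $w$ lies in a maximum stable set $I$ of $H[W]$. At $p(I)$, the right-hand side of (4) equals $|I|$. The left-hand side counts every vertex of $I$ at least once and $w$ at least twice, so (4) is violated. □

The second case does occur. Let $G$ be the path with edges $uv$ and $vw$, and take $W=V$, $S_1=\{u,w\}$ and $S_2=V$. Then $\alpha^S(W)=1$ and every pair is safe, so (a)–(c) hold. Inequality (4) reads $y_{S_1}+y_{S_2}\le1$, and $p(\{u\})$ violates it.

## 5. Concluding remarks

Since $r>0$, every vertex is spanned exactly when $cx\le r$ induces a facet of the stable set polytope of $H$. The facets in Theorems 1–3 are therefore all lifted stable set facets. In particular, the negative coefficients of the vertex variables in the cell inequalities come only from the change of coordinates.

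The safe graphs serve only to verify this spanning condition. Any other facet $cx\le r$ of the stable set polytope of $H$ with $r>0$ lifts in the same way, provided that (A1) holds and the nonadjacent exchangeable pairs of Lemma 1 exist. The proof of Theorem 3 also never uses that the safe pairs in (c) are edges of $G$, so it is enough that the graph of all safe pairs be connected.
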